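# Nonnegativity and the local width of confidence bands in ordinary smooth deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a logarithmic factor, how short a confidence band in deconvolution can be at each point of a compact interval and for each individual distribution. The error density is known and bounded, has a finite mean, and is *ordinary smooth* of order $\beta\ge1$. The answer is a regularized Christoffel function $\Lambda(t)$ of the unknown distribution. For the distribution function, a single band has finite-sample coverage under every distribution and width at most of order $\Lambda(t)$. For a density in a known Hölder ball of order $s$, the corresponding width is the smaller of the minimax rate and $\Lambda(t)^{s/(s+1)}$. Matching lower bounds hold at every distribution (in the interior of the ball, in the second case) whose observation density satisfies a positivity condition; this condition is automatic for Laplace errors. It follows that the usual asymptotic and bootstrap bands are too wide by a power of $n$ where the density is sufficiently small. Outside the support the optimal width is $n^{-s/(2s+2)}$, up to logarithms, whatever the value of $\beta$.

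**Keywords:** Deconvolution, confidence band, nonnegativity, Christoffel function, local modulus of continuity.

**Mathematics Subject Classification:** 62G07, 62G15

## 1 Introduction

Suppose that we observe
$$X_i=Z_i+\epsilon_i,\qquad i=1,\dots,n,$$
where the $Z_i$ are independent and identically distributed (iid) with unknown distribution $F$. The errors $\epsilon_i$ are iid and independent of the $Z_i$, with known density $\psi$ and characteristic function $\phi_\psi$. The observations then have density $g=\psi*F$. We consider the ordinary smooth case, in which $|\phi_\psi(\omega)|$ decays like $|\omega|^{-\beta}$. If $F$ has a density $f$, the standard estimator of its $\ell$th derivative is
$$f_n^{(\ell)}(t)=\frac1{2\pi}\int(-i\omega)^\ell e^{-i\omega t}\,\frac{\phi_K(h\omega)\,\widehat\phi_n(\omega)}{\phi_\psi(\omega)}\,d\omega ,\tag{1}$$
where $K$ is a kernel, $h$ is a bandwidth and $\widehat\phi_n$ is the empirical characteristic function; see Carroll and Hall (1988) and Stefanski and Carroll (1990). Over a Hölder ball of order $s$, the minimax rate is $n^{-(s-\ell)/(2s+2\beta+1)}$ (Fan 1991). Lounici and Nickl (2011) showed that $n$ is replaced by $n/\log n$ when $f$ is estimated in the supremum norm.

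Confidence bands based on (1) were constructed by Bissantz et al. (2007). They have the form
$$f_n^{(\ell)}(t)\pm q_n\sqrt{\frac{\widehat g_n(t)}{nh^{2(\beta+\ell)+1}}},\qquad 0\le t\le1,\tag{2}$$
where $\widehat g_n$ estimates $g$. Al-Sharadqah, Mojirsheibani and Pouliot (2020) obtained the critical value $q_n$ from a weighted bootstrap and compared the resulting bands by coverage and area. Kato and Sasaki (2018) allowed the error distribution to be estimated, and Schmidt-Hieber et al. (2013) gave multiscale confidence statements. For the distribution function, see Hall and Lahiri (2008), Dattner et al. (2011) and Adusumilli et al. (2020), who work under smoothness assumptions on $F$.

Since $g$ is assumed to be bounded away from zero, the width of (2) has the same order at every point, however $q_n$ is chosen. Yet $f$ may vanish where $g$ does not. This happens at the left endpoint in the gamma example of Al-Sharadqah et al. (2020). It is therefore natural to ask how short a valid interval can be *for the given $F$ and the given $t$*, and whether one band achieves this for all $F$ and $t$ at once.

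We answer both questions, up to a logarithmic factor, under assumptions A0 and A1 below. The optimal width for $F(t)$ is an explicit quantity $\Lambda_F(t)$, obtained by minimizing over a scale and a polynomial of degree less than $(2\beta-1)/4$. No smoothness is required, so $F$ may be discrete, singular or of mixed type. The same quantity determines the optimal width for a Hölder density and for each of its derivatives. As the order of vanishing of $f$ at $t$ increases, the rate for $f(t)$ moves from $n^{-s/(2s+2\beta+1)}$ to $n^{-s/(2s+2)}$, and the degree of ill-posedness drops out.

The gain comes from the nonnegativity of $F$. It differs from the gain in low-density regions studied by Patschkowski and Rohde (2016), Ray and Schmidt-Hieber (2016) and Portier (2026), which is due to a smaller variance. In our setting the variance has the same order everywhere.

Several ingredients come from earlier work. That nonnegativity can improve resolution was shown by Donoho et al. (1992) for nearly black objects. Projecting a confidence region onto a functional is the method of Donoho (1988) and, for mixtures, of Ignatiadis and Wager (2022). Dümbgen (2003) used multiscale regions for shape-restricted curves, and Cai et al. (2013) introduced benchmarks for the length of an interval at an individual function. Christoffel functions bound a distribution function with given moments through the Chebyshev–Markov–Stieltjes inequalities (Freud 1971; Lindsay and Basak 2000). Wu and Yang (2020) used the associated polynomial majorants for finite Gaussian mixtures, and a differently regularized Christoffel function appears in Pauwels et al. (2018). To our knowledge, the formula for the local width, its attainment by one band and the matching lower bounds are new. The main step is to show that, up to constants, no test function is more informative than the square of a polynomial on a single window.

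The results are relevant in at least three situations.

(i) Distributions of mutation effects are modelled with a point mass and a continuous part (Lee et al. 2010). Theorem 1 applies without specifying such a decomposition.

(ii) To show that a latent density is small on some region, one needs an upper confidence limit. Theorem 2 says how small this limit can be.

(iii) Spectra and images often consist of isolated peaks. Example 3 gives the optimal width near a peak and shows that its form changes at $\beta=5/2$.

## 2 Main results

### 2.1 Preliminaries

We use $F$ for both a distribution and its distribution function, and write $|J|$ for the length of an interval $J$. Put $\widehat v(\omega)=\int e^{i\omega x}v(x)\,dx$, $\|v\|_J=\sup_J|v|$ and $\|v\|_{t,R}=\|v\|_{[t-R,t+R]}$. All polynomials have real coefficients.

**Assumption A0.** The density $\psi$ is bounded, $\int|x|\psi(x)\,dx<\infty$, and there are $\beta\ge1$ and $C_0\ge1$ such that
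$$C_0^{-1}(1+|\omega|)^{-\beta}\le|\phi_\psi(\omega)|\le C_0(1+|\omega|)^{-\beta},\qquad\omega\in\mathbb R .$$

The next assumption is needed only for the lower bounds.

**Assumption A1.** The density $\psi$ has $\lceil\beta\rceil$ continuous derivatives on $\{|x|>1\}$, and for some $M<\infty$:

(a) $g\ge1/M$ on $[-3,4]$;

(b) $\int_{\mathbb R\setminus[-3,4]}\bar\psi^2/g\le M$, where $\bar\psi(x)=\max_{0\le i\le\lceil\beta\rceil}\max_{-2\le y\le3}|\psi^{(i)}(x-y)|$ and $0/0=0$.

For the Laplace density and its convolution powers, A0 holds and *every* $F$ satisfies A1. Indeed, if $F[-A,A]\ge1/2$, then $g\ge c\psi$ with $c=c(\psi,A)>0$, while $\bar\psi\le C\psi$. For gamma errors with shape $\beta\ge1$, A0 holds, and A1 holds whenever $F$ has mass to the left of $-3$.

Let $a=\beta-1/2$, let $k$ be the largest integer strictly less than $a$, and let $d=\lfloor k/2\rfloor$. Thus $d=0$ for $\beta\le5/2$, $d=1$ for $5/2<\beta\le9/2$, and so on. For a noise level $0<\eta\le1$, define
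$$\Lambda_F(t;\eta)=\inf_{0<R\le1}\ \inf_{\deg q\le d,\ q(t)=1}\left\{\int_{[t-R,t+R]}q^2\,dF+\eta R^{-a}\|q\|_{t,R}^2\right\}.\tag{3}$$
The Christoffel function of degree $d$ of a measure $\mu$ is $\inf\{\int q^2d\mu:\deg q\le d,\ q(t)=1\}$. Up to constants, the inner infimum in (3) is this function for the measure $dF+\eta R^{-\beta-1/2}dx$ on $[t-R,t+R]$. When $\eta=n^{-1/2}$, the added density has the order of the standard deviation of (1) with $\ell=0$ and bandwidth $R$. Clearly,
$$\eta\le\Lambda_F(t;\eta)\le2,\qquad \Lambda_F(t;\eta)\le\Lambda_F(t;\eta')\le(\eta'/\eta)\,\Lambda_F(t;\eta)\quad\text{for }\eta\le\eta' .\tag{4}$$
The noise levels in the upper and lower bounds will be, respectively,
$$\eta_n=\sqrt{\frac{\log n}{n}},\qquad \underline\eta_n=\begin{cases}n^{-1/2},&a\notin\mathbb Z,\\ (n\log n)^{-1/2},&a\in\mathbb Z.\end{cases}$$

For $s>0$, let $p$ be the largest integer strictly less than $s$, and put
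$$[v]=\sup_{x\ne y}\frac{|v^{(p)}(x)-v^{(p)}(y)|}{|x-y|^{s-p}} .$$
Let $\Sigma(s,L)$ be the set of probability densities on $\mathbb R$ with $[f]\le L$. For such a density, define
$$h_f(t;\eta)=\min\left\{\eta^{1/(s+1+a)},\ \Lambda_F(t;\eta)^{1/(s+1)}\right\}.\tag{5}$$
The first entry is the usual minimax bandwidth.

### 2.2 The proposed bands

Fix a nonincreasing $C^\infty$ function $S$ that equals 1 on $(-\infty,-2]$ and 0 on $[-1,\infty)$. Put $\chi(y)=S(y-3)-S(y)$. Then $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $(-2,2)$. Fix an integer $D\ge2d$.

A *window* is a pair $(\xi,\rho)$ with $\rho\in\{1,\frac12,\frac14,\dots\}$ and $\xi\in\rho\mathbb Z\cap[0,1]$. Its *test functions* are
$$T(x)=S\Big(\frac{x-\xi}\rho\Big)\qquad\text{and}\qquad T(x)=\Big(\frac{x-\xi}\rho\Big)^j\chi\Big(\frac{x-\xi}\rho\Big),\quad j=0,\dots,D .$$
For each of them, put
$$T^\sharp(x)=T(x)+\frac1{2\pi}\int e^{-i\omega x}\Big(\frac1{\phi_\psi(-\omega)}-1\Big)\frac{\widehat{T'}(\omega)}{-i\omega}\,d\omega .$$
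Then $n^{-1}\sum_iT^\sharp(X_i)$ is unbiased for $\int T\,dF$. For compactly supported $T$, it is a multiple of a kernel deconvolution estimator with bandwidth $\rho$. For Laplace errors with scale $\sigma$, one has $T^\sharp=T-\sigma^2T''$.

Let $\mathcal C_n$ be the set of all probability distributions $F_1$ such that
$$\Big|\int T\,dF_1-\frac1n\sum_{i=1}^nT^\sharp(X_i)\Big|\le\kappa\,\eta_n\,\rho^{-a}$$
for all test functions of all windows with $\rho\ge\eta_n^2/6$. The constant $\kappa=\kappa(\psi,\alpha,D)$ can be chosen (see the Appendix) so that
$$P_F\{F\in\mathcal C_n\}\ge1-\alpha\qquad\text{for every }F\text{ and every }n\ge3 .\tag{6}$$
Let $\mathcal I_n(t)$ be the smallest closed interval containing $\{F_1(t):F_1\in\mathcal C_n\}$. Let $\mathcal I_{n,\ell}(t)$ be the smallest closed interval containing $f_1^{(\ell)}(t)$ for all $F_1\in\mathcal C_n$ with a density $f_1\in\Sigma(s,L)$. In both cases the endpoints are the extreme values of a linear functional under linear constraints.

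**Theorem 1** *Suppose that assumption A0 holds, and let $0<\alpha<1/3$.*

(i) *There is $C=C(\psi,\alpha,D)$ such that, for every distribution $F$ and every $n\ge3$,*
$$P_F\Big\{F(t)\in\mathcal I_n(t)\ \text{ and }\ |\mathcal I_n(t)|\le C\Lambda_F(t;\eta_n)\ \text{ for all }t\in[0,1]\Big\}\ge1-\alpha .$$

(ii) *Let $t\in[0,1]$, and let $\mathcal J$ be any confidence interval with $P_{F_1}\{F_1(t)\in\mathcal J\}\ge1-\alpha$ for all distributions $F_1$. If $F$ satisfies assumption A1 and $n\ge n_0$, then*
$$P_F\big\{|\mathcal J|\ge c\,\Lambda_F(t;\underline\eta_n)\big\}\ge1-3\alpha .$$
*Here $c>0$ and $n_0$ depend only on $\psi$, $\alpha$ and $M$.*

**Theorem 2** *Suppose that assumption A0 holds. Let $0<\alpha<1/3$, $s>0$, $L>0$, $D\ge\max(2d,p)$ and $\ell\in\{0,\dots,p\}$.*

(i) *There is $C=C(\psi,\alpha,D,s,L)$ such that, for every $f\in\Sigma(s,L)$ and every $n\ge3$,*
$$P_F\Big\{f^{(\ell)}(t)\in\mathcal I_{n,\ell}(t)\ \text{ and }\ |\mathcal I_{n,\ell}(t)|\le C\,h_f(t;\eta_n)^{s-\ell}\ \text{ for all }t\in[0,1]\Big\}\ge1-\alpha .$$

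(ii) *Let $t\in[0,1]$, and let $\mathcal J$ be any confidence interval with $P_{F_1}\{f_1^{(\ell)}(t)\in\mathcal J\}\ge1-\alpha$ for all $f_1\in\Sigma(s,L)$. If $f\in\Sigma(s,L_0)$ with $L_0<L$, assumption A1 holds, and $n\ge n_0$, then*
$$P_F\big\{|\mathcal J|\ge c\,h_f(t;\underline\eta_n)^{s-\ell}\big\}\ge1-3\alpha .$$
*Here $c>0$ and $n_0$ depend only on $\psi,\alpha,M,s,L$ and $L_0$.*

The interval $\mathcal J$ may be designed for the particular pair $(F,t)$, and it need only cover at that one point. Even so, by (4), the upper and lower bounds differ by a factor of order at most $\sqrt{\log n}$. When $\beta$ is a half-integer, the factor is of order at most $\log n$.

**Remark 1** There is also a statement without logarithms. Suppose that $a\notin\mathbb Z$ and that A0 and A1 hold. Then, uniformly in $t\in[0,1]$,
$$\sup\Big\{|F_1(t)-F(t)|:\int\frac{(\psi*F_1-g)^2}{g}\le\frac1n\Big\}\asymp\Lambda_F(t;n^{-1/2}).$$
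Indeed, the Cauchy–Schwarz inequality and the variance bound (20) show that such an $F_1$ satisfies (7) below with $\eta=n^{-1/2}$, which is all that the proof of Theorem 1(i) uses. The alternatives constructed for Theorem 1(ii) give the reverse inequality. Thus (3) evaluates the local modulus of continuity of the deconvolution problem.

**Remark 2** We have not optimized constants, and we do not determine the exact logarithmic cost of simultaneous coverage for each $F$. Theorem 2 requires $s$ and $L$ to be known. Information of this kind is needed even without measurement error (Low 1997). Supersmooth errors are not covered.

**Examples**

In these examples $F$ is fixed, and the implied constants may depend on it.

*Example 1.* If $t$ lies outside the support of $F$, take $q=1$ and $R$ smaller than the distance from $t$ to the support. Together with (4), this gives $\Lambda_F(t;\eta)\asymp\eta$.

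*Example 2.* Suppose that $F[t-R,t+R]\asymp R^\gamma$ for $0<R\le1$, where $\gamma>0$. Then $\Lambda_F(t;\eta)\asymp\eta^{\gamma/(\gamma+a)}$; see the Appendix. The value $\gamma=1$ corresponds to a positive continuous density, values $\gamma<1$ include Cantor-type distributions, and values $\gamma>1$ include zeros of a density.

Up to logarithms, and under the assumptions of the respective theorems, the optimal widths are as follows.

| Behaviour of $F$ at $t$ | Width for $F(t)$ | Width for $f(t)$ |
|---|---|---|
| local mass $R^\gamma$, $\gamma\le s+1$ | $n^{-\gamma/(2\gamma+2\beta-1)}$ | $n^{-s/(2s+2\beta+1)}$ |
| local mass $R^\gamma$, $\gamma>s+1$ | $n^{-\gamma/(2\gamma+2\beta-1)}$ | $n^{-s\gamma/\{(s+1)(2\gamma+2\beta-1)\}}$ |
| outside the support | $n^{-1/2}$ | $n^{-s/(2s+2)}$ |

Consider the gamma density with shape 5 and the Laplace errors used by Al-Sharadqah et al. (2020), and take $s=2$. The exponent for $f(t)$ is $2/9$ inside the support and $10/39$ at its endpoint. Outside the support it is $1/3$.

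*Example 3.* Let $F$ have finite support, with an atom in $[0,1]$, and let $\delta(t)$ be the distance from $t$ to the support. Then, uniformly in $t\in[0,1]$,
$$\Lambda_F(t;\eta)\asymp\min\big\{1,\ \eta\,\delta(t)^{-\min(a,2)}\big\};$$
see the Appendix. Up to logarithms, the optimal area of a band for $F$ is therefore $n^{-1/(2\beta-1)}$ for $3/2<\beta\le5/2$, and $n^{-1/4}$ for all $\beta>5/2$. The latter is the rate found by Chen (1995) for overfitted finite mixtures. Here it is attained by a band that is valid for all distributions. For $\beta>5/2$, using only $q=1$ in (3) would give a slower rate, so the polynomials cannot be dispensed with.

## 3 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the quantities listed in the theorem being proved. We use three standard facts about polynomials of bounded degree, which follow from rescaling and compactness.

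**(P1)** If $J\subset J'$ and $|J'|\le\lambda|J|$, then $\|P\|_{J'}\le C_\lambda\|P\|_J$.

**(P2)** $\|P^{(j)}\|_J\le C|J|^{-j}\|P\|_J$. In particular, $|P|\ge\|P\|_J/2$ on some subinterval of $J$ of length $c|J|$.

**(P3)** $\int_J|P_1P_2|\ge c|J|\,\|P_1\|_J\|P_2\|_J$.

PROOF OF THEOREM 1. Part (i).

Write $\eta=\eta_n$. By (6), we may assume that $F\in\mathcal C_n$. Coverage is then immediate, and every $F_1\in\mathcal C_n$ satisfies
$$\Big|\int T\,d(F_1-F)\Big|\le C\eta\rho^{-a}\quad\text{for all test functions with }\rho\ge\eta^2/6 .\tag{7}$$
Given $t\in[0,1]$ and $R\in[\eta^2,1]$, choose a window with $R/6<\rho\le R/3$ and $|t-\xi|\le\rho/2$. Write $S_R(x)=S((x-\xi)/\rho)$ and $\chi_R(x)=\chi((x-\xi)/\rho)$. Then $\chi_R$ vanishes outside $[t-R,t+R]$ and equals 1 on $[t-R/12,t+R/12]$. Expanding a polynomial in powers of $(x-\xi)/\rho$ and using (P2), we get
$$\Big|\int P\chi_R\,d(F_1-F)\Big|\le C\eta R^{-a}\|P\|_{t,R},\qquad\deg P\le D .\tag{8}$$
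The next lemma is a version of the classical Markov–Stieltjes construction. All four lemmas of this section are proved in the Appendix.

**Lemma 1** *If $\deg q\le d$ and $q(t)=1$, there is a polynomial $P$ of degree at most $2d$ with $|P-1_{(-\infty,t]}|\le q^2$ on $\mathbb R$.*

Let $q$ and $P$ be as in the lemma. Since $1_{(-\infty,t]}=S_R+\chi_R1_{(-\infty,t]}$, we have
$$|1_{(-\infty,t]}-S_R-P\chi_R|\le q^2\chi_R .$$
Also, $\|q\|_{t,R}\ge1$ and $\|P\|_{t,R}\le2\|q\|_{t,R}^2$. Therefore, by (7) and (8),
$$\begin{aligned}|F_1(t)-F(t)|&\le\Big|\int(S_R+P\chi_R)\,d(F_1-F)\Big|+\int q^2\chi_R\,d(F_1-F)+2\int q^2\chi_R\,dF\\&\le C\eta R^{-a}\|q\|_{t,R}^2+2\int_{[t-R,t+R]}q^2\,dF .\end{aligned}$$
For $R<\eta^2$ the final bound is trivial, because $\eta R^{-a}\ge\eta^{1-2a}\ge1$. Taking the infimum over $R$ and $q$ gives $|F_1(t)-F(t)|\le C\Lambda_F(t;\eta)$. This proves Part (i).

Part (ii).

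We assume that $a\notin\mathbb Z$ and put $\eta=n^{-1/2}$. Integer values of $a$ are treated at the end of this section. Let $H^r$ be the real Sobolev space with norm $\|v\|_{H^r}^2=(2\pi)^{-1}\int(1+\omega^2)^r|\widehat v(\omega)|^2d\omega$. Since $\beta>1/2$, finite signed measures belong to $H^{-\beta}$, and the point mass $\delta_x$ depends continuously on $x$ in this space.

**Lemma 2** *Assume A0 and A1. Let $\nu$ be a finite signed measure on $[-1,2]$ with $F+\nu\ge0$ and $\|\nu\|_{H^{-\beta}}\le C_1n^{-1/2}$. Then $|\nu(\mathbb R)|\le CC_1n^{-1/2}$. Moreover, there is $\tau_0=\tau_0(\psi,\alpha,M,C_1)\in(0,1)$ such that, for $0<\tau\le\tau_0$, we have $|\tau\nu(\mathbb R)|\le1/2$, and the probability distribution*
$$F_\nu=\frac{F+\tau\nu}{1+\tau\nu(\mathbb R)}$$
*satisfies $\int(\psi*F_\nu-g)^2/g\le\alpha^2/n$.*

The laws of the sample under $F$ and $F_\nu$ are then within $\frac12(e^{\alpha^2}-1)^{1/2}\le\alpha$ in total variation. Hence an interval with level $1-\alpha$ under both distributions contains both values of the functional with $P_F$-probability at least $1-3\alpha$. It remains to find $\nu$ for which these values are far apart.

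We obtain $\nu$ by duality. Let $b$ be a finite measure, let $\mathcal U$ be a convex set of finite signed measures containing 0, and put $\Gamma(\zeta)=\sup_{u\in\mathcal U}\int\zeta\,du\ge0$. The Hahn–Banach theorem gives
$$\inf_{u\in\mathcal U}\|b-u\|_{H^{-\beta}}=\sup_{\|\zeta\|_{H^\beta}\le1}\Big\{\int\zeta\,db-\Gamma(\zeta)\Big\}.$$
Let $\mathcal Z$ be the set of $\zeta\in C^k(\mathbb R)$ with $|\zeta^{(j)}|\le1$ for $0\le j\le k$ and $|\zeta^{(k)}(x)-\zeta^{(k)}(y)|\le|x-y|^{a-k}$. By the Sobolev embedding theorem, the unit ball of $H^\beta$ is contained in $K_0\mathcal Z$ for some $K_0=K_0(\beta)$. Consequently, if
$$\int\zeta\,db\le\eta+\Gamma(\zeta)\qquad\text{for all }\zeta\in\mathcal Z,\tag{9}$$
then
$$\|b-u\|_{H^{-\beta}}<2K_0\eta\qquad\text{for some }u\in\mathcal U .\tag{10}$$

The next two lemmas connect an arbitrary $\zeta\in\mathcal Z$ with (3). The first is a finite-smoothness analogue of the Malgrange preparation theorem, with the scale chosen in the manner of Fefferman and Phong (1978). In both lemmas, $C$ depends only on $k$.

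**Lemma 3** *For $\zeta\in\mathcal Z$ and $t\in\mathbb R$, there is $R\in[0,1]$ such that*
$$|\zeta(x)|\le C(R+|x-t|)^a\qquad\text{for all }x.\tag{11}$$
*If $R>0$, then $\zeta=eQ$ on $[t-R,t+R]$, where $Q$ is a polynomial of degree at most $k$ and $e$ is a function with values in $[1,3]$.*

For an interval $N$, let $N^*=\{x:\operatorname{dist}(x,N)\le3|N|\}$.

**Lemma 4** *Let $\deg Q\le k$, $R>0$, $0\le h\le R/2$ and $Q_0:=\|Q\|_{t,h}>0$. There are a polynomial $q$ with $\deg q\le d$ and $q(t)=1$, and a family $\mathcal N$ of at most $k+1$ open subintervals of $[t-R,t+R]$ on which $Q<0$, such that for $|x-t|\le R/4$,*
$$Q_0\,q(x)^2\le C\Big(|Q(x)|+Q_0\,1\{|x-t|\le2h\}+\sum_{N\in\mathcal N}\|Q\|_N\,1_{N^*}(x)\Big).\tag{12}$$

Now let $I=[t-1,t+1]$, and let $\mathcal U$ consist of the finite signed measures $u$ on $I$ with $u\le F$. We claim that, for some $C_2=C_2(k)$,
$$\Lambda_F(t;\eta)\,\zeta(t)\le C_2\big(\eta+\Gamma(\zeta)\big)\qquad\text{for all }\zeta\in\mathcal Z .\tag{13}$$
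We may assume that $\zeta(t)>0$ and $\Gamma(\zeta)<\infty$. The set $\mathcal U$ contains all negative multiples of point masses in $I$, so $\zeta\ge0$ on $I$. It also contains the restriction of $F$ to $I$, so $\Gamma(\zeta)\ge\int_I\zeta\,dF$.

Apply Lemma 3. By (11) we have $R>0$, and $Q\ge0$ on $[t-R,t+R]$. Apply Lemma 4 with $h=0$. The family $\mathcal N$ is empty, so
$$\zeta(t)\,q(x)^2\le C\zeta(x)\le CR^a,\qquad|x-t|\le R/4 .$$
Using the pair $(R/4,q)$ in (3) gives (13).

Thus (9) holds for $b=m\delta_t$, where $m=\Lambda_F(t;\eta)/C_2$. Take $u$ from (10), and put $\nu_1=m\delta_t-u$ and $\nu_2=m\delta_{t'}-u$. If $t'>t$ is close enough to $t$, both measures satisfy the conditions of Lemma 2 with $C_1=2K_0$. They have the same total mass. With $\tau=\tau_0$,
$$F_{\nu_1}(t)-F_{\nu_2}(t)=\frac{\tau m}{1+\tau\nu_1(\mathbb R)}\ge\frac{2\tau m}3 .$$
One of these two values differs from $F(t)$ by at least $\tau m/3$. This proves Part (ii). □

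PROOF OF THEOREM 2. Part (i).

Write $\eta=\eta_n$, $\Lambda=\Lambda_F(t;\eta)$ and $h_0=\eta^{1/(s+1+a)}$. Then $\eta^2\le h_0\le1$ and $\eta h_0^{-a}=h_0^{s+1}$. Assume that $F\in\mathcal C_n$, and let $F_1\in\mathcal C_n$ have a density $f_1\in\Sigma(s,L)$.

Let $V$ be the Taylor polynomial of degree $p$ of $f_1-f$ at $t$, so that $|f_1(x)-f(x)-V(x)|\le2L|x-t|^s$. Apply (8) with $R=h_0$ and $P=V$. By (P1) and (P3),
$$c\,h_0\|V\|_{t,h_0}^2\le\int V^2\chi_{h_0}\le C\big(\eta h_0^{-a}+h_0^{s+1}\big)\|V\|_{t,h_0}.$$
Hence $\|V\|_{t,h_0}\le Ch_0^s$, and (P2) gives $|f_1^{(\ell)}(t)-f^{(\ell)}(t)|\le Ch_0^{s-\ell}$. This is the required bound when $\Lambda\ge h_0^{s+1}$.

Suppose now that $\Lambda<h_0^{s+1}$, and put $h=\Lambda^{1/(s+1)}$. Choose $(R,q)$ for which the expression in braces in (3) is at most $\min(2\Lambda,h_0^{s+1})$. Then $\eta R^{-a}\le\eta h_0^{-a}$, so $R\ge h_0>h$. By (8),
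$$\int q^2\chi_R\,f_1\le C\Lambda .$$
Let $r=h/12$, and let $V_1$ be the Taylor polynomial of degree $p$ of $f_1$ at $t$. On $[t-r,t+r]$ we have $\chi_R=1$ and, because $f_1$ is nonnegative, $|V_1|\le f_1+Lr^s$. By (P3),
$$c\,r\|q\|_{t,r}^2\|V_1\|_{t,r}\le\int_{t-r}^{t+r}q^2|V_1|\le Ch^{s+1}+2Lr^{s+1}\|q\|_{t,r}^2 .$$
Since $\|q\|_{t,r}\ge1$, it follows that $\|V_1\|_{t,r}\le Ch^s$. Thus $|f_1^{(\ell)}(t)|\le Ch^{s-\ell}$ for every such $f_1$. This proves Part (i).

Part (ii).

Again assume that $a\notin\mathbb Z$, and put $\eta=n^{-1/2}$. The perturbation must now be Hölder smooth, and as a result the dual function $\zeta$ may take negative values.

Fix a nonnegative $B\in C_c^\infty(-1,1)$ with $[B]\le1$ and $B^{(j)}(0)\ne0$ for $0\le j\le p$. For a small $\theta\in(0,1)$, put
$$h=\theta\,h_f(t;\eta),\qquad b(x)=h^sB\big((x-t)/h\big).$$
Identifying functions with the measures of which they are densities, let
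$$\mathcal U=\big\{u\in C_c^\infty\big((t-1,t+1)\setminus\{t\}\big):\ u\le f,\ [u]\le1\big\}.$$
We show that (9) holds if $\theta$ is small enough, depending only on $k$, $s$ and $L$. In Steps 1–4, constants depend only on these three quantities, and not on $\theta$.

Suppose that (9) fails for some $\zeta\in\mathcal Z$, and write $\Gamma=\Gamma(\zeta)$. Then
$$\eta+\Gamma\le Ch^{s+1}\|\zeta\|_{t,h}.\tag{14}$$

*Step 1: reduction to a polynomial.* Let $R$ be given by Lemma 3. By (11) and (14), $\eta\le Ch^{s+1}(R+h)^a$. By (5), $h^{s+1+a}\le\theta\eta$. Therefore
$$(1+R/h)^{k+1}\ge c/\theta .\tag{15}$$
For small $\theta$ this gives $R\ge2h$. So $\zeta=eQ$ on $[t-R,t+R]$, and with $Q_0=\|Q\|_{t,h}$,
$$\eta+\Gamma\le Ch^{s+1}Q_0,\qquad\|Q\|_{t,R}\le CR^a .\tag{16}$$
In particular, $Q_0>0$.

*Step 2: lower bounds for $\Gamma$.* Call an interval $J\subset[t-R,t+R]$ *admissible* if $Q<0$ on $J$, or if $f\ge|J|^s$ on $J$. We claim that any disjoint admissible intervals $J_1,J_2,\dots$ satisfy
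$$\sum_j|J_j|^{s+1}\|Q\|_{J_j}\le C\Gamma .\tag{17}$$
It suffices to consider finitely many. By (P2), each $J_j$ contains an open interval of length $c|J_j|$, not containing $t$, on which $|Q|\ge\|Q\|_{J_j}/2$. On this interval place a smooth bump $u_j$ with the sign of $Q$, such that
$$|u_j|\le|J_j|^s,\qquad[u_j]\le1/2,\qquad\int|u_j|\ge c|J_j|^{s+1}.$$
Let $u=\sum_ju_j$. The supports are disjoint, so at most two bumps contribute to any difference quotient, and $[u]\le1$. A positive bump occurs only where $f\ge|J_j|^s$, so $u\le f$. Thus $u\in\mathcal U$, and $\Gamma\ge\int\zeta u\ge\int|Q||u|$. This proves (17).

Admissible intervals are supplied by the following fact:
$$\text{if }0<w\le f(x)^{1/s},\text{ then }[x-w,x+w]\text{ contains an interval }J\text{ with }|J|=cw\text{ and }f\ge|J|^s\text{ on }J.\tag{18}$$
To see this, let $r=w\min\{1,(4L)^{-1/s}\}$, and let $V$ be the Taylor polynomial of degree $p$ of $f$ at $x$. Then $|f-V|\le w^s/4$ on $[x-r,x+r]$, and $\|V\|_{x,r}\ge w^s$. By (P2), $|V|\ge w^s/2$ on a subinterval of length $cr$. On this subinterval, $f=|f|\ge w^s/4$. Shortening it by a constant factor gives (18).

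*Step 3: integrals against $f$.* Let $E=[t-R/4,t+R/4]$ and $w(x)=f(x)^{1/s}$. Suppose that $w(x)\ge R/4$ for some $x\in E$. Then (18), (17), (P1) and (16) give
$$R^{s+1}\|Q\|_{t,R}\le C\Gamma\le Ch^{s+1}Q_0 .$$
Hence $R\le Ch$, which contradicts (15) for small $\theta$. So $w<R/4$ on $E$.

Apply the Vitali covering lemma to the intervals $[x-w(x),x+w(x)]$ with $x\in E$ and $w(x)>0$. It gives a countable disjoint subfamily, with centres $x_j$ and radii $w_j$, such that every interval of the family meets a selected one with $w(x)\le2w_j$. Therefore, on $E$,
$$f\le2^s\sum_jw_j^s\,1_{[x_j-3w_j,\,x_j+3w_j]} .$$
By (18), the $j$th selected interval contains an admissible interval of length $cw_j$. Hence (P1) and (17) give
$$\int_E|Q|f\le C\Gamma .$$

We also need the following bound, for any interval $N$ of positive length:
$$\|Q\|_N\int_{N^*\cap E}f\le C\big(\Gamma+|N|^{s+1}\|Q\|_N\big).\tag{19}$$
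This is clear if $w\le|N|$ on $N^*\cap E$. Otherwise let $x$ maximize $w$ on $N^*\cap E$. Then $|N|<w(x)$, so the left side is at most $7w(x)^{s+1}\|Q\|_{x,4w(x)}$. This is at most $C\Gamma$ by (18), (P1) and (17).

*Step 4: the contradiction.* Take $q$ and $\mathcal N$ from Lemma 4, and integrate (12) against $f$ over $E$. The first term contributes at most $C\Gamma$. The second contributes at most $C(\Gamma+h^{s+1}Q_0)$, by (19) with $N=[t-h,t+h]$. Each $N\in\mathcal N$ is admissible, so by (19) and (17) it contributes at most $C\Gamma$. In view of (16),
$$\int_Eq^2f\le Ch^{s+1}.$$
Next, (12) and (16) give $Q_0\|q\|_E^2\le C\|Q\|_{t,R}\le CR^a$. Hence
$$\eta\,(R/4)^{-a}\|q\|_E^2\le C\eta/Q_0\le Ch^{s+1}.$$
Using the pair $(R/4,q)$ in (3), and then (5), we obtain
$$\Lambda_F(t;\eta)\le Ch^{s+1}\le C\theta^{s+1}\Lambda_F(t;\eta).$$
This is impossible for small $\theta$. Thus (9) holds, and we fix such a $\theta$.

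*Step 5: the alternative density.* Take $u$ from (10), and put $v=b-u$. Then $v$ is supported in $[-1,2]$, and
$$f+v\ge0,\qquad[v]\le2,\qquad\|v\|_{H^{-\beta}}\le2K_0\eta,\qquad v^{(\ell)}(t)=h^{s-\ell}B^{(\ell)}(0).$$
The last identity holds because $u$ vanishes near $t$. Apply Lemma 2, and let $f_1=(f+\tau v)/(1+\tau\int v)$. For a sufficiently small fixed $\tau$,
$$[f_1]\le\frac{L_0+2\tau}{1-C\tau}\le L,$$
so $f_1\in\Sigma(s,L)$. Furthermore,
$$f_1^{(\ell)}(t)-f^{(\ell)}(t)=\tau\,\frac{v^{(\ell)}(t)-f^{(\ell)}(t)\int v}{1+\tau\int v}.$$
The Taylor polynomial $V$ of $f$ at $t$ satisfies $\int_{t-1}^{t+1}|V|\le1+2L$, so $|f^{(\ell)}(t)|\le C$. The second term in the numerator is therefore $O(n^{-1/2})$. On the other hand, (4) and (5) give $h^{s-\ell}\ge c\eta^{s/(s+1)}$, which is of larger order. Hence $|f_1^{(\ell)}(t)-f^{(\ell)}(t)|\ge c\,h_f(t;\eta)^{s-\ell}$ for $n\ge n_0$. The argument following Lemma 2 now proves Part (ii). □

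THE LOWER BOUNDS WHEN $a$ IS AN INTEGER.

Here $k=a-1$ and $\eta=(n\log n)^{-1/2}$. For $\log n\ge4$, put $a'=a-1/\log n$. Define $\mathcal Z$, (3) and (5) with $a'$ in place of $a$, keeping $k$ and $d$ unchanged. The constants in both proofs of (9) depend on the exponent only through $k$, so these proofs remain valid.

If $\|\zeta\|_{H^\beta}\le1$, the derivatives of $\zeta$ up to order $k$ are bounded by a constant. The Cauchy–Schwarz inequality also gives
$$|\zeta^{(k)}(x+y)-\zeta^{(k)}(x)|^2\le C\int(1+|\omega|)^{-3}|\omega y|^{2-2/\log n}\,d\omega\le C(\log n)\,|y|^{2(a'-k)} .$$
Thus (10) holds with $K_0=C\sqrt{\log n}$. Since $K_0\eta=Cn^{-1/2}$, Lemma 2 applies as before.

Finally, replacing $a$ by $a'$ changes (3) and (5) by bounded factors only. For $R\ge n^{-2}$, we have $R^{-a'}\le R^{-a}\le e^2R^{-a'}$. For $R<n^{-2}$, we have $\eta R^{-a'}\ge1\ge\Lambda_F(t;\eta)/2$. The exponent of $\eta$ in the first entry of (5) changes by $O(1/\log n)$, while $\log(1/\eta)\le\log n$. This completes the proofs of both theorems. □

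## Appendix

DERIVATION OF (6):

Integrating the Fourier inversion formula for $T'$ from $z$ to $z+\epsilon_1$ and taking expectations, we get
$$E\,T(z+\epsilon_1)-T(z)=\frac1{2\pi}\int e^{-i\omega z}\big(\phi_\psi(-\omega)-1\big)\frac{\widehat{T'}(\omega)}{-i\omega}\,d\omega .$$
The expectation of $(T^\sharp-T)(z+\epsilon_1)$ is the negative of this integral. Hence $E\,T^\sharp(X_1)=\int T\,dF$.

By A0, $|1/\phi_\psi(\omega)-1|\le C|\omega|(1+|\omega|)^{\beta-1}$. Also, $|\widehat{T'}(\omega)|$ is bounded by a fixed rapidly decreasing function of $\rho\omega$. Therefore $\sup|T^\sharp|\le C\rho^{-\beta}$ and $\int(T^\sharp-T)^2\le C\rho^{-2a}$. Since $g\le\sup\psi$ and $|T|\le C$, every $F$ satisfies
$$E\,T^\sharp(X_1)^2\le C\rho^{-2a}.\tag{20}$$
By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$\Big|\frac1n\sum_{i=1}^nT^\sharp(X_i)-\int T\,dF\Big|\le C\rho^{-a}\Big(\sqrt{\frac xn}+\frac{x}{n\sqrt\rho}\Big).$$
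There are at most $Cn$ test functions with $\rho\ge\eta_n^2/6$. Taking $x=\log(2Cn/\alpha)$ and applying the union bound gives (6). □

PROOF OF LEMMA 1:

Write $q(x)=\prod_j(x-z_j)/(t-z_j)$, with complex $z_j$, and replace each factor by its real part. This preserves $q(t)=1$ and does not increase $|q|$ on $\mathbb R$. So we may assume that all zeros of $q$ are real.

Suppose first that the zeros $z_1,\dots,z_m$ are distinct. Let $P$ be the polynomial of degree at most $2m$ with $P(t)=1$, $P(z_j)=1\{z_j<t\}$ and $P'(z_j)=0$. We claim that $P\ge1_{(-\infty,t]}$.

If no zero exceeds $t$, then $P=1$. Otherwise $P$ is not constant. Its derivative vanishes at each $z_j$. By Rolle's theorem, it also vanishes in each gap between consecutive points of $\{t,z_1,\dots,z_m\}$ other than the gap immediately to the right of $t$. These $2m-1$ zeros are all the zeros of $P'$, and they are simple. Since $P$ decreases on the exceptional gap, the local minima of $P$ are exactly the $z_j$, and the claim follows.

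The same argument, reflected about $t$, gives $1-(P-q^2)\ge1_{[t,\infty)}$. Hence $0\le P-1_{(-\infty,t]}\le q^2$. If $q$ has multiple zeros, perturb them. The corresponding polynomials $P$ are uniformly bounded on compact sets, and a subsequential limit has the required property. □

PROOF OF LEMMA 2:

Let $\chi_0$ be a smooth function that equals 1 on $[-1,2]$ and is supported in $[-2,3]$. Then $|\nu(\mathbb R)|=|\int\chi_0\,d\nu|\le C\|\nu\|_{H^{-\beta}}$. By A0, A1(a) and Plancherel's theorem,
$$\int_{-3}^4(\psi*\nu)^2/g\le CM\|\nu\|_{H^{-\beta}}^2 .$$
For $x\notin[-3,4]$,
$$|\psi*\nu(x)|\le\|\chi_0\,\psi(x-\cdot)\|_{H^\beta}\|\nu\|_{H^{-\beta}}\le C\bar\psi(x)\|\nu\|_{H^{-\beta}} .$$
By A1(b), the integral over the remaining region obeys the same bound. Finally,
$$\psi*F_\nu-g=\tau\,\frac{\psi*\nu-\nu(\mathbb R)\,g}{1+\tau\nu(\mathbb R)} .$$
Thus $\int(\psi*F_\nu-g)^2/g\le C(M+1)C_1^2\tau^2/n$ for small $\tau$, and the lemma follows. □

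PROOF OF LEMMA 3:

We first prove the following by induction on $l$. *If $\varphi\in C^l(\mathbb R)$ and $A\le\varphi^{(l)}/l!\le3A$ for some $A>0$, then $\varphi=eQ$ with $\deg Q=l$ and $1\le e\le3$.*

For $l=0$, take $Q=A$. Let $l\ge1$, and suppose first that $\varphi(z)=0$ for some real $z$. Then $\varphi(x)=(x-z)\varphi_1(x)$, where $\varphi_1(x)=\int_0^1\varphi'(z+y(x-z))\,dy$. Since
$$\varphi_1^{(l-1)}(x)=\int_0^1y^{l-1}\varphi^{(l)}(z+y(x-z))\,dy,$$
the function $\varphi_1$ satisfies the hypothesis with $l-1$ in place of $l$, and the induction applies.

If $\varphi$ has no zero, then $l$ is even and $\varphi$ attains a positive minimum $\mu$ at some point $z$. Dividing twice as above gives $\varphi-\mu=(x-z)^2\varphi_2$, where $\varphi_2\ge0$ satisfies the hypothesis with $l-2$. By induction, $Q_2\le\varphi_2\le3Q_2$ for a nonnegative polynomial $Q_2$ of degree $l-2$. Then $Q=\mu+(x-z)^2Q_2$ satisfies $Q\le\varphi\le3Q$. This completes the induction.

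Now put $\lambda_j=4^{k+1-j}$ and
$$R=\max_{0\le j\le k}\big(|\zeta^{(j)}(t)|/\lambda_j\big)^{1/(a-j)}\le1 .$$
Then $|\zeta^{(j)}(t)|\le\lambda_jR^{a-j}$ for all $j\le k$, and Taylor's formula gives (11). Suppose that $R>0$, and let the maximum be attained at $j=l$. For $|x-t|\le R$,
$$|\zeta^{(l)}(x)-\zeta^{(l)}(t)|\le R^{a-l}\Big(1+\sum_{j=l+1}^k\lambda_j\Big)\le\tfrac12\lambda_lR^{a-l}=\tfrac12|\zeta^{(l)}(t)| .$$
Extend $\zeta$ from $[t-R,t+R]$ to $\mathbb R$ by keeping its $l$th derivative constant on each side. The statement proved above applies to this extension or to its negative. □

PROOF OF LEMMA 4:

Let $E'=[t-R/2,t+R/2]$, and consider the connected components of $\{Q<0\}$ that meet $E'$. Suppose that one of them has length at least $R/4$. It then contains an open interval $N$ of length $R/4$ that meets $E'$. We have $[t-R/4,t+R/4]\subset N^*$, and $Q_0\le C\|Q\|_N$ by (P1). So (12) holds with $q=1$ and $\mathcal N=\{N\}$.

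Otherwise let $\mathcal N$ consist of all these components $N=(l_N,r_N)$, and put
$$\Pi(x)=Q(x)\prod_{N\in\mathcal N}\frac{(x-l_N)^2+(x-r_N)^2}{(x-l_N)(x-r_N)} .$$
The endpoints are zeros of $Q$, and an endpoint shared by two components is a multiple zero. Hence $\Pi$ is a polynomial of degree at most $k$, and $\Pi\ge|Q|$ on $E'$. We claim that
$$\Pi(x)\le C\Big(|Q(x)|+\sum_{N\in\mathcal N}\|Q\|_N1_{N^*}(x)\Big),\qquad x\in E'.\tag{21}$$
If $\operatorname{dist}(x,N)>|N|$, the factor belonging to $N$ is at most $5/2$. This proves (21) when all components are that far from $x$.

In the remaining case, let $N$ be the longest component with $\operatorname{dist}(x,N)\le|N|$, and put $\delta=|N|$. The numerator belonging to any such component is at most $8\delta^2$. Writing $Q(x)=c_Q\prod_j(x-z_j)$, we get
$$\Pi(x)\le C|c_Q|\prod_j(|x-z_j|+\delta).$$
Some $y\in[x-\delta,x+\delta]$ is at distance at least $\delta/(k+1)$ from every $z_j$. For this $y$, $|x-z_j|+\delta\le(2k+3)|y-z_j|$. Hence $\Pi(x)\le C|Q(y)|\le C\|Q\|_N$ by (P1), which proves (21).

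Call a complex zero $z$ of $\Pi$ *near*, *intermediate* or *far* according as $|z-t|<h$, $h\le|z-t|<R/2$ or $|z-t|\ge R/2$. If $h=0$, then $t$ is not a zero, because $\Pi(t)\ge Q_0>0$. Since $\Pi\ge0$ on $E'$, the real intermediate zeros have even multiplicity. The intermediate zeros therefore form at most $d$ pairs $\{z,\bar z\}$. Put
$$q(x)=\prod_{\text{pairs}}\operatorname{Re}\frac{x-z}{t-z}.$$
Then $q(t)=1$, and $q(x)^2\le\prod|x-z|/|t-z|$, where the product is over all intermediate zeros. For $|x-t|\le2h$ this gives $|q(x)|\le3^d$, so (12) holds there.

Now let $2h<|x-t|\le R/4$ and $|y-t|\le h$. Then $|y-z|\le2|x-z|$ for near zeros, $|y-z|\le2|t-z|$ for intermediate zeros, and $|y-z|\le4|x-z|$ for far zeros. Multiplying these inequalities gives $\Pi(y)\,q(x)^2\le4^k\,\Pi(x)$. Since $\|\Pi\|_{t,h}\ge Q_0$, (12) follows from (21). □

DERIVATION OF EXAMPLES 2 AND 3:

In Example 2, choose $\lambda\in(0,1)$ so small that $F\{x:\lambda R<|x-t|\le R\}\ge cR^\gamma$ for all $R\le1$. The sets $\{\lambda^{2j+1}R<|x-t|\le\lambda^{2j}R\}$, $j=0,\dots,d$, have mass at least $cR^\gamma$ and are at mutual distances at least $cR$. Each contains a point $x_j$ with
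$$q(x_j)^2\le CR^{-\gamma}\int_{[t-R,t+R]}q^2\,dF .$$
Lagrange interpolation gives $1=q(t)\le C\max_j|q(x_j)|$, so the integral is at least $cR^\gamma$. The choice $q=1$ attains this order. Hence
$$\Lambda_F(t;\eta)\asymp\inf_{0<R\le1}(R^\gamma+\eta R^{-a})\asymp\eta^{\gamma/(\gamma+a)} .$$

In Example 3, the assertion is clear at an atom. Otherwise let $z$ be an atom nearest to $t$, and put $\delta=|t-z|\le1$. The choice $q=1$, $R=\delta/2$ gives the upper bound $C\eta\delta^{-a}$. If $a>2$ and $\delta$ is small, the choice $q(x)=(x-z)/(t-z)$, with $R$ a small constant, gives $C\eta\delta^{-2}$. Together with (4), these bounds prove the upper estimate.

For the lower estimate, consider any pair $(R,q)$ in (3). If $R<\delta$, the second term is at least $\eta\delta^{-a}$. If $R\ge\delta$ and $|q(z)|\ge1/2$, the first term is at least $F\{z\}/4$. In the remaining case $q$ is not constant, so $a>2$, and (P2) gives $\|q\|_{t,R}\ge cR/\delta$. The second term is then at least $c\eta R^{2-a}\delta^{-2}\ge c\eta\delta^{-2}$. □
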